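# The Minimax Rate of Personalized Federated Least Squares Has a Dimension-Dependent Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, He, Sun, Xue and Li (2025) show that quadratically coupled personalized federated learning attains the minimax rate $1/(mn)+R^2\wedge 1/n$ in fixed dimension $d$, for $m$ clients with $n$ samples each and heterogeneity $R$. Their upper bound carries the squared condition number $\kappa^2$, which is absent from the known lower bound. We determine how far this factor can be reduced for regularized least squares. Up to constants depending only on $d$, the best factor over all estimators is

$$1+\min\Big\{(\kappa/n)^{1-1/d},\ m^{(d-1)/(2d-1)}\Big\}.$$

The reason is a third term in the minimax risk, whose exponent depends on the dimension. An estimator that weights clients by determinants of their local Hessians attains the rate. The equally weighted formulation can lose a factor of order $\kappa$, whatever its personalization degree. We also give a dimension-free guarantee that needs $\mathcal O((1+\kappa/n)\log m)$ communication rounds.

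## 1. Introduction

In personalized federated learning (PFL), clients with different data distributions cooperate so that each can estimate its own model. A common formulation ties every local model to a global one through a quadratic penalty of strength $\lambda$. Yu et al. (2025) analyze its accuracy and communication cost together. They conclude that when clients are similar, a large $\lambda$ gives optimal accuracy at the price of more rounds.

The condition number $\kappa$ plays two different roles in that conclusion. The number of rounds varies with $\lambda$ by a factor of at most $\kappa$, so the trade-off matters only when $\kappa$ is large. The optimality statement, however, treats $\kappa$ as a constant: the upper bound contains $\kappa^2R^2$ and the lower bound contains $R^2$. The best achievable accuracy is therefore left open in the regime where communication is expensive.

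We settle this question for regularized least squares, under the assumptions of Yu et al. and in their finite-dimensional setting. Write $s^2$ and $v=s^2/m$ for the variance scales of local and pooled training. Our contributions are the following.

- **A Lower Bound with a Dimension-Dependent Exponent.** For $v\le R^2\le s^2$, every estimator has worst-case risk at least of order
$$R^2+\min\Big\{v^{\frac1d}(\kappa R^2/n)^{1-\frac1d},\ v^{\frac1{2d-1}}(sR)^{1-\frac1{2d-1}}\Big\}.$$
The model is finite-dimensional and the loss is quadratic, yet additional clients can reduce the risk as slowly as $m^{-1/(2d-1)}$.

- **A Matching Estimator.** A determinant-weighted version of the coupled formulation attains this bound. Equal weights do not attain it for any $\lambda$.

- **Better Accuracy in Fewer Rounds.** In every dimension, federated averaging with one local epoch has risk $\mathcal O(v+(1+\kappa/n)R^2)$ after $\mathcal O((1+\kappa/n)\log m)$ rounds, with universal constants. Our lower bound shows that no dimension-free guarantee has a smaller power of $\kappa/n$.

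## 2. Related Works

Hanzely and Richtárik (2020), Dinh et al. (2020) and Hanzely et al. (2020) study the coupled formulation as an optimization problem. The closest statistical results are those of Chen et al. (2023) and Yu et al. (2025). Chen et al. prove the lower bound $1/(mn)+R^2\wedge 1/n$ with problem constants held fixed. Their upper bound for the coupled formulation contains a term $R/\sqrt n$, the analogue of our $sR$. Yu et al. prove the bound $192v+198\kappa^2R^2$ in the collaborative regime, for general smooth and strongly convex losses. Duan and Wang (2023) obtain related rates with an unsquared penalty. For least squares, Cheng et al. (2023) and Schnoor et al. (2026) compute high-dimensional limits for specific estimators. We know of no earlier lower bound in this model in which conditioning amplifies heterogeneity with a dimension-dependent exponent.

Several of our tools are borrowed. Determinant weights were introduced by Dereziński and Mahoney (2019) to remove inversion bias when all machines sample one distribution. Adjugates also appear in random-coefficient panel models (Graham and Powell, 2012). Our lower bound uses priors with matched moments, as in Cai and Low (2011), Vinayak et al. (2019) and Collier and Comminges (2019). Proposition 1 uses the known fact that the minimizer of a sum can lie about $\sqrt\kappa R$ away from the individual minimizers (see Zamani et al., 2024).

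Fixed points of federated averaging (McMahan et al., 2017) on quadratics are studied by Pathak and Wainwright (2020), Charles and Konečný (2021) and Wang (2026), who measure their deviation from the pooled solution. We measure their distance to the clients' own optima. The ratio $\kappa/n$ is familiar from identically distributed data (Lee et al., 2017; Jain et al., 2018).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\wedge,\vee$ for minimum and maximum. For invertible $K$, $\operatorname{adj}K=(\det K)K^{-1}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$.

## 3. Preliminaries

Client $i\in[m]$ holds $n$ i.i.d. samples $z_{ij}=(x_{ij},y_{ij})\in\mathbb R^d\times\mathbb R$ from a distribution $\mathcal D_i$ with $\mathbb Ey^2<\infty$. Different clients' samples are independent. For $\mu>0$, the loss is

$$\ell(w,z)=\tfrac12(x^\top w-y)^2+\tfrac\mu2\|w\|^2 .$$

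Let $L_i$ be the empirical risk of client $i$, let $w_\star^{(i)}$ minimize its population risk, and let $\bar w=\frac1m\sum_iw_\star^{(i)}$. For this loss, the conditions of Yu et al. read as follows.

**Assumption 1 (Smoothness).** $\|x\|^2\le L-\mu$ almost surely.

**Assumption 2 (Gradient Variance at the Optimum).** $\mathbb E_{\mathcal D_i}\|\nabla\ell(w_\star^{(i)},z)\|^2\le\rho^2$ for all $i$.

**Assumption 3 (Heterogeneity).** $\|w_\star^{(i)}-\bar w\|\le R$ for all $i$.

As in their work, the labels need not follow a linear model. Set

$$\kappa=\frac L\mu,\qquad s^2=\frac{\rho^2}{\mu^2n},\qquad v=\frac{s^2}{m},\qquad \mathfrak M=\inf_{\hat w}\sup_{\mathcal D_1,\dots,\mathcal D_m}\mathbb E\|\hat w-w_\star^{(1)}\|^2 .$$

The supremum is over distributions satisfying Assumptions 1–3. The estimator sees all the data and knows $\mu,L,\rho,R$. The coupled formulation is

$$\min_{w^{(g)},\{w^{(i)}\}}\ \sum_{i=1}^mp_i\Big(L_i(w^{(i)})+\frac\lambda2\|w^{(g)}-w^{(i)}\|^2\Big),\tag{1}$$

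and the guarantees of Yu et al. are for $p_i=1/m$.

## 4. Convergence Rate Analysis

### 4.1 Effect of Dimension on Statistical Accuracy

Define $\Phi=\Phi_1\wedge\Phi_2$, where

$$\Phi_1=v^{\frac1d}\Big(\frac{\kappa R^2}{n}\Big)^{1-\frac1d},\qquad \Phi_2=v^{\frac1{2d-1}}(sR)^{1-\frac1{2d-1}} .$$

**Theorem 1.** *Let $d\ge1$, $m\ge2$, $n\ge2d$ and $\kappa\ge2$. If $R>s$, then $\mathfrak M\asymp s^2$. If $\sqrt v\le R\le s$, then*

$$\mathfrak M\asymp v+R^2+\Phi .$$

*If $0<R<\sqrt v$, then for every $\delta>0$ there is a constant $c_{d,\delta}>0$ such that*

$$c_{d,\delta}\big(v+\Phi\,(R^2/v)^\delta\big)\le\mathfrak M\lesssim v+\Phi .$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. If $\kappa\le n$ or $d=1$, then $\Phi\le v+R^2$, and the rate of Yu et al. holds with no factor of $\kappa$. In general, the best factor is given by the next result, proved in Appendix C.

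**Corollary 1.** *Under the conditions of Theorem 1,*

$$\sup_{R>0}\ \frac{\mathfrak M}{v+R^2\wedge s^2}\ \asymp\ 1+\min\Big\{(\kappa/n)^{1-1/d},\ m^{(d-1)/(2d-1)}\Big\}.$$

*Along any sequence of problems with $d$ fixed and $0<R\le s$, we have $\mathfrak M=\mathcal O(R^2)$ if and only if*

$$m=\Omega\bigg(\frac{s^2}{R^2}\Big(1+\min\Big\{\frac\kappa n,\frac{s^2}{R^2}\Big\}\Big)^{d-1}\bigg).$$

**Remark 1 (Intuition for the Exponent).** Curvature of size $L/(n\gamma)$ can come from a large feature that only one client in $\gamma$ observes. Leaving such curvature uncorrected costs $\kappa R^2/(n\gamma)$. Correcting it in $d-1$ directions requires clients that observe $d-1$ such features. There are about $m/\gamma^{d-1}$ of them, so the variance rises to $v\gamma^{d-1}$. Balancing the two costs gives $\Phi_1$. The term $\Phi_2$ arises when Assumption 2 is what limits the size of the rare features.

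### 4.2 Effect of Client Weights on Statistical Accuracy

With equal weights, Problem (1) has an error floor that no number of clients removes.

**Proposition 1.** *Let $d\ge2$, $\kappa\ge2$, $0<R\le s$, and let $m$ be even. For every $\lambda>0$ there is an instance satisfying Assumptions 1–3 on which the solution of (1) with $p_i=1/m$ obeys*

$$\mathbb E\|\tilde w^{(1)}-w_\star^{(1)}\|^2\ge\tfrac1{32}\min\{\kappa R^2,\ s^{2/3}R^{4/3}\}.$$

The proof is in Appendix C. For $R\le s\kappa^{-3/2}$ and large $m$, this exceeds the minimax risk by a factor of order $\kappa$.

To find better weights, eliminate the local models from (1). The global model then solves

$$\sum_ip_i(\nabla^2L_i+\lambda I)^{-1}\nabla L_i(w)=0 .$$

Taking $p_i\propto\det(\nabla^2L_i+\lambda I)$ turns each inverse into an adjugate, which is a polynomial in the data. Our estimator makes three adjustments to this choice. It caps very large features, leaves one sample out to remove bias, and normalizes the weights with an independent half of the data.

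Fix $\lambda\ge0$ and a cap $\Lambda\ge2\mu$. Put $\nu=\lambda+\mu$ and $k=\lfloor n/2\rfloor$. The *capped gradient* is $g(w,z)=Q_z\nabla\ell(w,z)$, where $Q_z=I$ if $\mu+\|x\|^2\le\Lambda$, and otherwise

$$Q_z=I-\Big(1-\frac{\Lambda}{\mu+\|x\|^2}\Big)\frac{xx^\top}{\|x\|^2}.$$

Its Jacobian is $\mu I+aa^\top$, where $a$ is parallel to $x$ and $\|a\|^2=\|x\|^2\wedge(\Lambda-\mu)$.

**Algorithm 1 (Adjugate Estimator).**

1. Each client forms two disjoint blocks of $k$ samples. On each block it computes
$$K=I+\frac1{k\nu}\sum_ja_ja_j^\top,\qquad D=\det\Big(I+\frac1{k\nu+\Lambda}\sum_ja_ja_j^\top\Big),$$
$$\psi(w)=\frac1k\sum_j\operatorname{adj}\Big(K-\frac{a_ja_j^\top}{k\nu}\Big)\,g(w,z_j).$$
2. With primes marking the second block, client $i$ uploads the affine map $\Psi_i=\psi/D'+\psi'/D$.
3. The server returns to every client the solution $\hat w$ of $\sum_i\Psi_i(\hat w)=0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $n\ge2d$, and $\Gamma:=(1+\Lambda/(n\nu))^{d-1}\le2^dm$. Then $\hat w$ exists and is unique, and for every $i$,*

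$$\mathbb E\|\hat w-w_\star^{(i)}\|^2\lesssim v\,\Gamma+\Big(1+\frac\lambda\mu\Big)R^2+\frac{\rho^2}{\mu\Lambda}\mathbf 1\{\Lambda<L\}.$$

The proof is in Appendix A.2. With $\Lambda=L$, a small $\lambda$ costs only variance, which more clients can offset.

## 5. Communication-Accuracy Trade-off

Algorithm 1 uses one round of $\mathcal O(d^2)$ numbers per client, and our constant for it is exponential in $d$. For large $d$, a standard method gives universal constants with messages of $d$ numbers.

Let $\chi=\min\{1+\kappa/n,\ s/R\}$ and $\Lambda=\chi n\mu$. In each round, every client starts from the server's point and makes one pass over its samples, always in the same order, using the update $w\leftarrow w-g(w,z_{ij})/\Lambda$. The server averages the results. When $\chi=1+\kappa/n$, the cap is inactive and this is plain FedAvg with one local epoch.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $m,n\ge2$ and $0<R\le s$. Start from the minimizer of $L_1$. After $\lceil\chi\log m\rceil$ rounds, the server's point $w$ satisfies, for every $i$,*

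$$\mathbb E\|w-w_\star^{(i)}\|^2\le C\big(v+R^2+\min\{\kappa R^2/n,\ sR\}\big),$$

*where $C$ is a universal constant.*

The proof is in Appendix D. The last term is the limit of $\Phi$ as $d\to\infty$. By Corollary 1 with $d>1/\epsilon$, no bound valid in all dimensions can replace $\kappa/n$ by $(\kappa/n)^{1-\epsilon}$.

**Comparison with Existing Literature.** Table 1 collects the bounds. For least squares, Theorem 3 improves both the accuracy and the round count that Yu et al. obtain at their prescribed $\lambda$. Their upper bound covers more general losses than ours. Our lower bounds apply to their class as well, since it contains ours.

*Table 1. Bounds in the collaborative regime. Constants in the last two rows depend on $d$.*

| Method | Risk | Rounds |
|---|---|---|
| Problem (1), Yu et al. (2025) | at most $v+\kappa^2R^2$ | $\mathcal O(\kappa\log(1/\varepsilon))$ for optimization error $\varepsilon$ |
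| Problem (1), any $\lambda$ (Proposition 1) | at least $\kappa R^2\wedge s^{2/3}R^{4/3}$ | any |
| One-epoch FedAvg (Theorem 3) | at most $v+R^2+(\kappa R^2/n)\wedge sR$ | $\mathcal O((1+\kappa/n)\log m)$ |
| Algorithm 1 | at most $v+R^2+\Phi$ | one, of size $\mathcal O(d^2)$ |
| Any estimator, $R^2\ge v$ (Theorem 1) | at least $v+R^2+\Phi$ | any |

## 6. Conclusion

For regularized least squares with many clients, the factor $\kappa^2$ in the guarantee of Yu et al. can be lowered to $1+(\kappa/n)^{1-1/d}$ and no further. Three limitations remain. We have not optimized the dependence of the constants on $d$, and the lower-bound constant is not explicit. For $R^2<v$, our bounds match only up to an arbitrarily small power of $v/R^2$. Finally, the hard instances have misspecified labels, so well-specified models may admit faster rates.

## References

- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
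- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Charles, Z. and Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Chen, S., Zheng, Q., Long, Q., and Su, W. J. (2023). Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? *JMLR*.
- Cheng, G., Chadha, K., and Duchi, J. (2023). Federated asymptotics: A model to compare federated learning algorithms. *AISTATS*.
- Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.
- Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.
- Dinh, C. T., Tran, N. H., and Nguyen, T. D. (2020). Personalized federated learning with Moreau envelopes. *NeurIPS*.
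- Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*.
- Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*.
- Hanzely, F., Hanzely, S., Horváth, S., and Richtárik, P. (2020). Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*.
- Hanzely, F. and Richtárik, P. (2020). Federated learning of a mixture of global and local models. arXiv:2002.05516.
- Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P., and Sidford, A. (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Lee, J. D., Lin, Q., Ma, T., and Yang, T. (2017). Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*.
- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
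- Pathak, R. and Wainwright, M. J. (2020). FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*.
- Schnoor, E., Tiomoko, M., and Jung, A. (2026). A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv:2610.20075.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wang, M. (2026). Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.
- Yu, X., He, Z., Sun, Y., Xue, L., and Li, R. (2025). Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. *ICML*. arXiv:2410.08934.
- Zamani, M., Glineur, F., and Hendrickx, J. M. (2024). On the set of possible minimizers of a sum of convex functions. *IEEE Control Systems Letters*.

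## A. Proof of the Upper Bounds

### A.1 Useful Lemmas

Let $H_i=\mu I+\mathbb E_{\mathcal D_i}aa^\top$. Let $w_\Lambda^{(i)}$ be the zero of $\mathbb E_{\mathcal D_i}g(\cdot,z)$, and put

$$b_i=w_\Lambda^{(i)}-w_\star^{(i)},\qquad \varepsilon_\Lambda=\frac{2\rho^2}{\Lambda}\mathbf 1\{\Lambda<L\}.$$

**Lemma 1 (Capping).** *We have $b_i^\top H_ib_i\le\varepsilon_\Lambda$ and $\mathbb E_{\mathcal D_i}\|g(w_\Lambda^{(i)},z)\|^2\le6\rho^2$.*

*Proof.* Drop the index $i$. If $\Lambda\ge L$, then $g=\nabla\ell$ and $b=0$. In general, $\mathbb E\nabla\ell(w_\star,z)=0$ gives $Hb=\mathbb E(I-Q_z)\nabla\ell(w_\star,z)$.

When $Q_z\ne I$, we have $\|a\|^2=\Lambda-\mu\ge\Lambda/2$. Hence $\|(I-Q_z)b\|^2\le2(a^\top b)^2/\Lambda$ for every $z$. By Cauchy–Schwarz, $b^\top Hb\le\rho\,(2b^\top Hb/\Lambda)^{1/2}$, which is the first claim.

For the second, write $g(w_\Lambda,z)=Q_z\nabla\ell(w_\star,z)+(\mu I+aa^\top)b$. The two terms have second moments at most $\rho^2$ and $\Lambda b^\top Hb\le2\rho^2$. ∎

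The next two lemmas concern one block. Write $J=\operatorname{adj}K$ and $T=\operatorname{tr}(J)/d$. Subscripts on $J$ and $D$ list the samples deleted from the defining sums, so that $\psi(w)=\frac1k\sum_jJ_jg(w,z_j)$.

**Lemma 2 (Adjugates).**

*(a) $J=\sum_{S\subseteq[k],\,|S|\le d-1}C_S$, where $C_S\succeq0$ depends only on the samples in $S$. Deleting sample $j$ removes exactly the terms with $j\in S$.*

*(b) The Jacobian $B$ of $\psi$ is symmetric, and $\frac\mu d(\det K)I\preceq B\preceq\nu(\det K)I$.*

*Proof.* (a) For any $u$, we have $u^\top Ju=\det(K+uu^\top)-\det K$. Apply Cauchy–Binet to the list consisting of the standard basis, the vectors $a_j/\sqrt{k\nu}$, and $u$. The difference is the sum of the squared determinants of all $d$-element sublists containing $u$. Each is a nonnegative quadratic form in $u$ and involves at most $d-1$ samples. Group the terms by the samples involved.

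(b) Let $\bar J=\frac1k\sum_jJ_j=\sum_S(1-|S|/k)C_S$. Since $k\ge d$, we have $J/d\preceq\bar J\preceq J$. The Sherman–Morrison formula gives $J_ja_j=Ja_j$. Therefore

$$B=\mu\bar J+\nu J(K-I)=\mu\bar J+\nu\big((\det K)I-J\big).$$

Because $K\succeq I$, we have $0\preceq J\preceq(\det K)I$. Both bounds now follow from $\nu\ge\mu$. ∎

**Lemma 3 (Moments).** *For a block of client $i$,*

$$\mathbb ET^2\lesssim\Gamma\,\mathbb ET\,\mathbb ED,\qquad \mathbb ED^{-2}\le e^{12d}(\mathbb ED)^{-2},\qquad \mathbb E\|\psi(w_\Lambda^{(i)})\|^2\lesssim\frac{\rho^2}{n}\mathbb ET^2 .$$

*Moreover, $\mathbb E\psi(w_\Lambda^{(i)})=0$ and $\mathbb E\,b_i^\top Bb_i\le d\,\varepsilon_\Lambda\mathbb ET$.*

*Proof.* Write $D=\det\tilde K$, where $\tilde K=I+\sum_j\tilde a_j\tilde a_j^\top$ and $\tilde a_j=a_j/\sqrt{k\nu+\Lambda}$. Note that $\|\tilde a_j\|\le1$.

*First bound.* Each eigenvalue of $K$ is at most $1+\Lambda/(k\nu)$ times the corresponding eigenvalue of $\tilde K$, and the latter are at least $1$. Since $T$ averages products of $d-1$ eigenvalues and $k\ge n/3$, we get $T\le3^{d-1}\Gamma D$.

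Each sample multiplies $D$ by at most $2$, so $D\le2^{|S|}D_S$. Also, $D_S\le D$, and $D_S$ is independent of $t_S=\operatorname{tr}(C_S)/d$. Hence

$$\mathbb ET^2=\sum_S\mathbb E[t_ST]\le6^{d-1}\Gamma\sum_S\mathbb Et_S\,\mathbb ED_S\le6^{d-1}\Gamma\,\mathbb ET\,\mathbb ED .$$

*Second bound.* Put $F=\log D$ and $F_j=\log D_j$. Then $F-F_j=-\log(1-h_j)$, where $h_j=\tilde a_j^\top\tilde K^{-1}\tilde a_j$. We have $h_j\le1/2$ and $\sum_jh_j\le d$. Thus $0\le F-F_j\le(\log2)\wedge2h_j$ and $\sum_j(F-F_j)^2\le2d$.

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $F$ is a function of independent variables and $F_j$ does not depend on the $j$-th, then for all real $t$,

$$t\,\mathbb E[Fe^{tF}]-\mathbb Ee^{tF}\log\mathbb Ee^{tF}\le\sum_j\mathbb E\big[e^{tF}\phi(-t(F-F_j))\big],\qquad\phi(u)=e^u-u-1 .$$

Since $\phi(u)\le u^2$ for $|u|\le2\log2$, the right side is at most $2dt^2\,\mathbb Ee^{tF}$ when $|t|\le2$. So $t^{-1}\log\mathbb Ee^{tF}$, extended continuously at $0$, has derivative at most $2d$ on $[-2,2]$. Integrating from $-2$ to $1$ gives $\log\mathbb ED+\frac12\log\mathbb ED^{-2}\le6d$.

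*Third bound.* Let $\xi_j=g(w_\Lambda^{(i)},z_j)$. It is centered and independent of $J_j$, so $\psi(w_\Lambda^{(i)})$ is centered. For $j\ne l$, integrating out $z_l$ and $z_j$ respectively shows

$$\mathbb E\langle J_{jl}\xi_j,J_l\xi_l\rangle=0,\qquad\mathbb E\langle(J_j-J_{jl})\xi_j,J_{jl}\xi_l\rangle=0 .$$

By Cauchy–Schwarz, exchangeability and Lemma 1,

$$\mathbb E\langle J_j\xi_j,J_l\xi_l\rangle=\mathbb E\langle(J_j-J_{jl})\xi_j,(J_l-J_{jl})\xi_l\rangle\le6\rho^2\,\mathbb E\|J_j-J_{jl}\|^2 .$$

By Lemma 2(a), the matrices $J_j-J_{jl}$ are positive semidefinite, and their sum over $l$ is at most $(d-1)J$. Bounding norms by traces gives $\sum_{l\ne j}\|J_j-J_{jl}\|^2\le(d-1)^2d^2T^2$ and $\|J_j\|\le dT$. Hence $\mathbb E\|\psi(w_\Lambda^{(i)})\|^2\le6d^4\rho^2\,\mathbb ET^2/k$.

*Last claim.* By independence, $\mathbb EB=(\mathbb EJ_1)H_i$. This product of symmetric matrices is symmetric, so the factors commute. Thus $\mathbb EB\preceq\|\mathbb EJ_1\|H_i\preceq d\,(\mathbb ET)H_i$, and Lemma 1 applies. ∎

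**Lemma 4 (Random Denominators).** *Let $(X_i,Y_i,Z_i)$, $i\in[m]$, be independent triples with $X_i,Y_i\ge0$ and $\mathbb EZ_i=0$. Suppose*

$$\mathbb EX_i^2\le G\,\mathbb EX_i,\qquad\mathbb E\|Z_i\|^2\le\sigma^2G\,\mathbb EX_i,\qquad\mathbb EY_i\le\varepsilon\,\mathbb EX_i .$$

*Let $V=m+\sum_iX_i$. Then, for a universal constant $C$,*

$$\mathbb E\frac{\|\sum_iZ_i\|^2}{V^2}\le C\sigma^2\frac Gm\Big(1+\frac Gm\Big),\qquad\mathbb E\frac{\sum_iY_i}{V}\le C\varepsilon\Big(1+\frac Gm\Big).$$

*Proof.* Put $M=\mathbb EV\ge m$, $t=1/(2G)$ and $W=e^{-t(V-M/2)}$. Considering the cases $V\ge M/2$ and $V<M/2$ gives

$$V^{-1}\le2/M+W/m,\qquad V^{-2}\le4/M^2+W/m^2 .$$

The first hypothesis implies $\mathbb EX_i\le G$. Using $1-u\le e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain $\frac12\le\mathbb Ee^{-tX_i}\le\exp(-\frac34t\,\mathbb EX_i)$. Therefore $\mathbb EW\le e^{-M/(8G)}$.

Let $\tilde{\mathbb E}$ denote expectation under the density $W/\mathbb EW$. The triples remain independent, and the law of each is reweighted by a factor at most $2$. Also,

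$$\|\tilde{\mathbb E}Z_i\|\le2\|\mathbb EZ_i(e^{-tX_i}-1)\|\le2t\,\mathbb E[X_i\|Z_i\|]\le\sigma\,\mathbb EX_i .$$

So $\tilde{\mathbb E}\|\sum_iZ_i\|^2\le\sigma^2(2GM+M^2)$ and $\tilde{\mathbb E}\sum_iY_i\le2\varepsilon M$. The two expectations in the lemma are thus at most

$$\frac{4\sigma^2G}{M}+\frac{\sigma^2(2GM+M^2)}{m^2}e^{-M/(8G)}\qquad\text{and}\qquad2\varepsilon+\frac{2\varepsilon M}{m}e^{-M/(8G)} .$$

The claims follow because $ue^{-u/8}$ and $u^2e^{-u/8}$ are bounded for $u\ge0$. ∎

### A.2 Proof of Theorem 2

Let $B_i$ be the Jacobian of $\Psi_i$, and define

$$\omega_i=\frac{\det K}{D'}+\frac{\det K'}{D},\qquad X_i=\frac T{D'}+\frac{T'}{D},\qquad Y_i=b_i^\top B_ib_i,\qquad Z_i=\Psi_i(w_\Lambda^{(i)}).$$

By Lemma 2(b), $\frac\mu d\omega_iI\preceq B_i\preceq\nu\omega_iI$, so $\hat w$ exists and is unique. Since $\det K\ge D$ and $\det K\ge T$, we have $\omega_i\ge D/D'+D'/D\ge2$ and $\omega_i\ge X_i$. Hence $\Omega:=\sum_i\omega_i\ge V/2$, where $V=m+\sum_iX_i$.

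The two blocks are independent, so $\mathbb EX_i=2\,\mathbb ET\,\mathbb ED^{-1}\ge2\,\mathbb ET/\mathbb ED$ by Jensen's inequality. Lemma 3 then gives $\mathbb EZ_i=0$ and

$$\mathbb EX_i^2\le4\,\mathbb ET^2\,\mathbb ED^{-2}\lesssim\Gamma\,\mathbb EX_i,\qquad\mathbb E\|Z_i\|^2\lesssim\frac{\rho^2}n\Gamma\,\mathbb EX_i,\qquad\mathbb EY_i\le d\,\varepsilon_\Lambda\mathbb EX_i .$$

So Lemma 4 applies with $G\asymp\Gamma\lesssim m$.

Put $u=\hat w-\bar w$ and $\delta_i=w_\Lambda^{(i)}-\bar w$. The estimating equation reads $\sum_iB_i(u-\delta_i)+\sum_iZ_i=0$. Take the inner product with $u$ and use $2u^\top B_i\delta_i\le u^\top B_iu+\delta_i^\top B_i\delta_i$. This yields

$$\frac{\mu\Omega}d\|u\|^2\le\sum_i\delta_i^\top B_i\delta_i+2\|u\|\Big\|\sum_iZ_i\Big\|.$$

Since $\delta_i=(w_\star^{(i)}-\bar w)+b_i$, we have $\delta_i^\top B_i\delta_i\le2\nu\omega_iR^2+2Y_i$. Consequently,

$$\|u\|^2\lesssim\frac\nu\mu R^2+\frac{\sum_iY_i}{\mu V}+\frac{\|\sum_iZ_i\|^2}{\mu^2V^2}.$$

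Lemma 4 gives $\mathbb E\|u\|^2\lesssim\nu R^2/\mu+\varepsilon_\Lambda/\mu+v\Gamma$. Finally, $\|\bar w-w_\star^{(i)}\|\le R$. ∎

### A.3 Proof of the Upper Bounds in Theorem 1

The minimizer of $L_1$ lies within $\|\nabla L_1(w_\star^{(1)})\|/\mu$ of $w_\star^{(1)}$, so $\mathfrak M\le s^2$ always. Now let $R\le s$, so that $\Phi\le\Phi_2\le s^2$.

**Case 1: $\Phi=\Phi_1$.** Take

$$\gamma=1\vee\Big(\frac{\kappa R^2}{nv}\Big)^{1/d},\qquad\lambda=\frac L{n\gamma},\qquad\Lambda=L .$$

Then $\lambda R^2/\mu=\kappa R^2/(n\gamma)\le\Phi$, and the capping term vanishes.

**Case 2: $\Phi=\Phi_2$.** Take

$$\gamma=1\vee\Big(\frac{sR}v\Big)^{2/(2d-1)},\qquad\lambda=\frac{\mu s}{R\sqrt\gamma},\qquad\Lambda=n\nu\gamma .$$

Then $\lambda R^2/\mu$ and $\rho^2/(\mu\Lambda)$ are both at most $sR/\sqrt\gamma\le\Phi$.

In both cases $\Lambda\ge2\mu$, $\Gamma\le(2\gamma)^{d-1}$ and $v\gamma^{d-1}=v\vee\Phi\le s^2$. So $\Gamma\le2^dm$, and Theorem 2 gives $\mathfrak M\lesssim v+R^2+\Phi$. ∎

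## B. Proof of the Lower Bounds

Replacing $(w,x,y)$ by $(\mu w/\rho,\ x/\sqrt\mu,\ \sqrt\mu\,y/\rho)$, we may assume $\mu=\rho=1$. Then $L=\kappa$, $s^2=1/n$ and $v=1/(mn)$. Index the standard basis as $e_0,\dots,e_{d-1}$.

Consider two priors on admissible instances. Suppose coordinate $0$ of $w_\star^{(1)}$ is constant under each, with values $\tau$ apart, and the resulting data laws are $\mathbb P_0,\mathbb P_1$. Then

$$\mathfrak M\ge\frac{\tau^2}4\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{\tau^2}8e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}.\tag{2}$$

The first inequality holds because the squared errors of any estimate against the two values sum to at least $\tau^2/2$. The second is Lemma 2.6 of Tsybakov (2009).

### B.1 Standard Terms and Choice of Parameters

A client with $x=e_0$ and $y\sim\mathcal N(2\tau,1)$ has optimum $\tau e_0$ and gradient variance $1$. Start with all clients at $0$. Moving all of them to $\tau=\sqrt v$, or only client 1 to $\tau=R\wedge s$, gives divergence at most $2$. By (2),

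$$\mathfrak M\gtrsim v+R^2\wedge s^2.\tag{3}$$

It remains to prove, for $R\le s$ and each $\delta>0$, that

$$\mathfrak M\ge c_{d,\delta}\Phi_\delta,\qquad\Phi_\delta:=\Phi\cdot(1\wedge R^2/v)^\delta .$$

The case $R^2\ge v$ of Theorem 1 then follows with $\delta=1$. By (3), we may assume $\Phi_\delta>v$ and $\Phi>24dR^2$. In particular $d\ge2$. Define

$$\Delta^2=\frac\Phi{24d},\qquad h=\frac{\Delta^2}{R^2}>1,\qquad p=\Big(\frac v\Phi\Big)^{\frac1{d-1}}<1,\qquad N=\lceil(d-1)(2+1/\delta)\rceil .$$

These satisfy

$$\frac{12dnh}p\le\kappa-1,\qquad nh\Delta^2\le p,\qquad mn\Delta^2p^{d-1}\le1,\qquad hp^N\le p^{d-1}.\tag{4}$$

We check the four inequalities in order.

1. The bound $\Phi\le\Phi_1$ is equivalent to $\Phi\le p\kappa R^2/n$. Hence $12dnh/p\le\kappa/2\le\kappa-1$.
2. The bound $\Phi\le\Phi_2$ is equivalent to $\Phi^2\le ps^2R^2$, and $nh\Delta^2=\Delta^4/(s^2R^2)$.
3. We have $mn\Delta^2p^{d-1}=1/(24d)$.
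4. The condition $\Phi_\delta>v$ gives $v/R^2\le(\Phi/v)^{1/\delta}$. Hence $h\le(\Phi/v)^{1+1/\delta}=p^{-(d-1)(1+1/\delta)}$.

### B.2 A Family of Regression Problems

The parameters are $t\in[0,1]$, $\theta\in[2,3]$ and $\eta\in[-1,1]^{d-1}$. Put

$$u_0=2t+\sum_{l=1}^{d-1}l(t+\eta_l),\qquad u_l=lt+(l+\theta)\eta_l\quad(1\le l<d).$$

All of these are at most $U=2d^2$ in absolute value. For a small constant $c>0$ depending only on $d$, let

$$r=c\Delta\,(u_0,\sqrt h\,u_1,\dots,\sqrt h\,u_{d-1}).$$

The distribution $P_{t,\theta,\eta}$ draws one of the following types of sample.

| Type | Probability | $x$ | $y$ |
|---|---|---|---|
| Noisy, $0\le l<d$ | $\frac1{4d}$ each | $2\sqrt d\,e_l$ | $\mathcal N(2\sqrt d\,r_l,\frac1{2d})$ |
| Coupling, $1\le l<d$ | $\frac1{4d}$ each | $2\sqrt{dl}\,(e_0+\sqrt h\,e_l)$ | $0$ |
| Rare, $1\le l<d$ | $\frac{(\theta-2/h)p}{12dn}$ each | $\sqrt{12dnh/p}\;e_l$ | $0$ |
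| Null | the remainder, at least $\frac14$ | $0$ | $0$ |

Every feature has $\|x\|^2\le12dnh/p$, so Assumption 1 holds by (4). We have $\mathbb E[yx]=r$, and the population Hessian is

$$2I+\sum_{l\ge1}l\,(e_0+\sqrt h\,e_l)(e_0+\sqrt h\,e_l)^\top+(\theta h-2)\sum_{l\ge1}e_le_l^\top .$$

Using $\Delta=\sqrt hR$, direct multiplication shows that the optimum is

$$w_\star=c\,(\Delta t,\ R\eta_1,\dots,R\eta_{d-1}).\tag{5}$$

The gradient at $w_\star$ is the centered version of $x(x^\top w_\star-y)$. Its second moment is therefore at most $\mathbb E\|x\|^2(x^\top w_\star-y)^2$, to which the types contribute as follows.

- The noisy types contribute $\frac12+4d\|w_\star-r\|^2$, and $\|w_\star-r\|^2\lesssim c^2h\Delta^2$.
- The coupling types contribute $\lesssim c^2h\Delta^2$.
- The rare types contribute $\lesssim(p/n)(nh/p)^2c^2R^2=c^2nh\Delta^2/p$.

By (4), the total is at most $\frac12+C_dc^2$. Fix $c$ so small that this is at most $1$, that $2c\sqrt d\le1$, and that $c_1:=8d^2c^2U^2\le1$. Then Assumption 2 holds. By (5), Assumption 3 holds whenever all clients share the same $t$, whatever their values of $(\theta,\eta)$.

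### B.3 Priors with Matched Moments

Let

$$\zeta(t,\theta,\eta)=(u_0/U,\dots,u_{d-1}/U,\ \theta-3)\in[-1,1]^{d+1}.$$

Call a multi-index $\alpha=(\alpha_0,\dots,\alpha_d)$ *low* if at least one of the following holds:

- (i) $\alpha_0=\dots=\alpha_{d-1}=0$;
- (ii) $\alpha_0=0$ and $|\alpha|\le N$;
- (iii) $|\alpha|\le d-1$.

**Lemma 5.** *There are a finite set $\mathcal G\subset[2,3]\times[-1,1]^{d-1}$ containing $(3,0)$, a number $t_1\in(0,1]$, and a distribution $\pi_1$ on $\mathcal G$, all depending only on $d$ and $N$, with the following property. If $\pi_0$ is uniform on $\mathcal G$, then*

$$\mathbb E_{\pi_1}\zeta(t_1,\theta,\eta)^\alpha=\mathbb E_{\pi_0}\zeta(0,\theta,\eta)^\alpha\qquad\text{for every low }\alpha .$$

*Proof.* Let $\mathcal G$ be a product grid that contains $(3,0)$ and has $N+1$ values in each coordinate. Form a matrix $F_t$ with columns indexed by $\mathcal G$. Its rows are the indicators of the $N+1$ values of $\theta$, together with the functions $\zeta(t,\cdot)^\alpha$ for the finitely many low $\alpha$ that fail (i).

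We claim that $F_0$ has full row rank. Suppose a combination of its rows vanishes. At $t=0$ and $\eta=0$ every $u_l$ is zero, so the coefficients of the indicators vanish. What remains is a polynomial $\mathsf P(u_0,\dots,u_{d-1},\theta)$. As a function of $(\theta,\eta)$, it has degree at most $N$ in each variable and vanishes on $\mathcal G$, so it vanishes identically. Substituting $\eta_l=u_l/(l+\theta)$ gives the identity of rational functions

$$\mathsf P\Big(\sum_{l=1}^{d-1}\frac{l\,u_l}{l+\theta},\ u_1,\dots,u_{d-1},\ \theta\Big)=0.\tag{6}$$

Suppose $\mathsf P$ has degree $j\ge1$ in $u_0$, with leading coefficient $\mathsf P_j(u_1,\dots,u_{d-1},\theta)$. Multiply (6) by $(l+\theta)^j$ and let $\theta\to-l$. This gives

$$(l\,u_l)^j\,\mathsf P_j(u_1,\dots,u_{d-1},-l)=0\qquad(1\le l\le d-1).$$

So $\mathsf P_j$ vanishes identically at $d-1$ values of $\theta$. A low monomial containing $u_0$ satisfies (iii), so $\mathsf P_j$ has degree at most $d-2$ in $\theta$. Hence $\mathsf P_j=0$, a contradiction. Thus $\mathsf P$ does not involve $u_0$, and (6) forces $\mathsf P=0$. This proves the claim.

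By continuity, $F_t$ has full row rank for small $t$. The vector

$$\pi(t)=\pi_0+F_t^\top(F_tF_t^\top)^{-1}(F_0-F_t)\pi_0$$

satisfies $F_t\pi(t)=F_0\pi_0$ and tends to $\pi_0$ as $t\to0$. Choose $t_1\in(0,1]$ so small that $\pi_1=\pi(t_1)$ has positive entries. The indicator rows show that $\pi_1$ and $\pi_0$ have the same $\theta$-marginal. So $\pi_1$ has total mass one, and the moments of type (i) match as well. ∎

### B.4 Proof of the Lower Bounds in Theorem 1

Put $t_0=0$. Under hypothesis $\iota\in\{0,1\}$, each client independently draws $(\theta,\eta)\sim\pi_\iota$ and receives $n$ samples from $P_{t_\iota,\theta,\eta}$. Every resulting instance is admissible. We also reveal the type of each sample, which can only help the estimator.

Let $P_\circ=P_{0,3,0}$, for which $r=0$. Let $f_\iota$ be the density of one client's data under hypothesis $\iota$, relative to $P_\circ^{\otimes n}$. For two members $P,P'$ of the family, summing over the types gives

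$$\int\frac{dP}{dP_\circ}\frac{dP'}{dP_\circ}\,dP_\circ=1+\frac1{4d}\sum_{l=0}^{d-1}\big(e^{8d^2r_lr_l'}-1\big)+\frac{\beta p}n(\theta-3)(\theta'-3).\tag{7}$$

Here the terms linear in $\theta-3$ or $\theta'-3$ cancel between the rare and null types, and

$$\beta=\frac{d-1}{12d(3-2/h)}+\frac{(d-1)^2p}{144d^2n\,P_\circ(\text{null})}\in\Big(0,\frac19\Big].$$

Define the power series

$$\Pi(\xi)=\Big(1+\frac1{4d}\sum_{l=0}^{d-1}\big(e^{c_1\xi_l/n}-1\big)+\frac{\beta\xi_d}n\Big)^n=\sum_\alpha\Pi_\alpha\xi^\alpha .$$

Its coefficients are nonnegative and sum to at most $(1+\frac1{2n}+\frac1{9n})^n\le e$. Put

$$\epsilon=(n\Delta^2,\ nh\Delta^2,\dots,nh\Delta^2,\ p)\in\mathbb R^{d+1}.$$

The $n$-th power of (7) equals $\sum_\alpha\Pi_\alpha\epsilon^\alpha\zeta^\alpha\zeta'^\alpha$. Averaging over the priors gives

$$\int(f_1-f_0)^2\,dP_\circ^{\otimes n}=\sum_\alpha\Pi_\alpha\epsilon^\alpha\big(\mathbb E_{\pi_1}\zeta(t_1,\cdot)^\alpha-\mathbb E_{\pi_0}\zeta(0,\cdot)^\alpha\big)^2 .$$

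The low terms vanish by Lemma 5. By (4), every entry of $\epsilon$ is at most $p<1$. An index that is not low falls into one of two cases.

- If $\alpha_0\ge1$, then $|\alpha|\ge d$, so $\epsilon^\alpha\le n\Delta^2p^{d-1}$.
- If $\alpha_0=0$, then $|\alpha|\ge N+1$ and $\alpha_l\ge1$ for some $1\le l<d$. So $\epsilon^\alpha\le nh\Delta^2p^N\le n\Delta^2p^{d-1}$.

By (4), the integral is therefore at most $4e\,n\Delta^2p^{d-1}\le4e/m$.

Since $(3,0)\in\mathcal G$, we have $f_0\ge1/|\mathcal G|$ everywhere. The clients are independent under each hypothesis, and the Kullback–Leibler divergence is at most the chi-square divergence. Hence

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le m\int\frac{(f_1-f_0)^2}{f_0}\,dP_\circ^{\otimes n}\le4e|\mathcal G| .$$

By (5), inequality (2) applies with $\tau=ct_1\Delta$. It gives

$$\mathfrak M\ge\frac{c^2t_1^2}{192d}\,e^{-4e|\mathcal G|}\,\Phi .$$

The constant depends only on $d$ and $\delta$, and $\Phi\ge\Phi_\delta$. Together with (3), this completes the proof of Theorem 1. ∎

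## C. Proofs of Corollary 1 and Proposition 1

### C.1 Proof of Corollary 1

Each of $\Phi_1,\Phi_2$ is proportional to a power of $R$ with exponent in $[0,2]$. Hence $\Phi(R)\le\Phi(\sqrt v)\,(1\vee R^2/v)$, and

$$\Phi(\sqrt v)=v\min\{(\kappa/n)^{1-1/d},\ m^{(d-1)/(2d-1)}\}.$$

The first claim follows from the upper bounds of Theorem 1 for all $R$ and its lower bound at $R=\sqrt v$.

By Theorem 1 with $\delta=1$, we have $\mathfrak M=\mathcal O(R^2)$ if and only if both $v$ and $\Phi$ are $\mathcal O(R^2)$. The second claim now follows from

$$\Big(\frac{\Phi_1}{R^2}\Big)^d=\frac v{R^2}\Big(\frac\kappa n\Big)^{d-1},\qquad\Big(\frac{\Phi_2}{R^2}\Big)^{2d-1}=\frac v{R^2}\Big(\frac{s^2}{R^2}\Big)^{d-1}.\qquad∎$$

### C.2 Proof of Proposition 1

Take $\mu=\rho=1$, and let $\lambda_0=(s/R)^{2/3}\ge1$.

**Case 1: $\lambda\le\lambda_0$.** Give every client $x=e_0$ and $y\sim\mathcal N(0,1)$, so that all optima are $0$. Let $\bar y_i$ be the mean label of client $i$. Coordinate $0$ of $\tilde w^{(1)}$ equals

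$$\frac1{2+\lambda}\Big(\bar y_1+\frac\lambda{2m}\sum_i\bar y_i\Big).$$

Its variance is at least $s^2/(2+\lambda)^2\ge s^{2/3}R^{4/3}/9$.

**Case 2: $\lambda>\lambda_0$.** Let

$$q=\frac{\kappa(\lambda+1)}{\lambda+\kappa}\ge\frac{\lambda\wedge\kappa}2,\qquad u_\pm=\frac{e_0\pm\sqrt q\,e_1}{\sqrt{q+1}} .$$

Assign each sign to half of the clients, with the deterministic sample $x=\sqrt{\kappa-1}\,u_\pm$, $y=\kappa R/\sqrt{\kappa-1}$. The optima are $Ru_\pm$, the Hessians are $H_\pm=I+(\kappa-1)u_\pm u_\pm^\top$, and Assumptions 1–3 hold.

The matrix $(H_\pm+\lambda I)^{-1}H_\pm$ is proportional to $I+(q-1)u_\pm u_\pm^\top$. So the global model solves

$$\sum_\pm\big(I+(q-1)u_\pm u_\pm^\top\big)(w-Ru_\pm)=0,$$

which gives $\tilde w^{(g)}=\frac12R\sqrt{q+1}\,e_0$. The local error is $\lambda(H_\pm+\lambda I)^{-1}(\tilde w^{(g)}-Ru_\pm)$. Its component orthogonal to $u_\pm$ has length $\frac\lambda{\lambda+1}\cdot\frac{R\sqrt q}2$. Since $\lambda>1$, the squared error is at least $qR^2/16\ge(\lambda_0\wedge\kappa)R^2/32$. ∎

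## D. Proof of Theorem 3

We use the notation of Appendix A.1. Here $1\le\chi\le s/R$ and $\Lambda=\chi n\mu\ge2\mu$. Either $\Lambda\ge L$ or $\chi=s/R$, and in both cases $n\varepsilon_\Lambda/\Lambda\le2R^2$.

**One pass.** Let $E_{ij}=I-(\mu I+a_{ij}a_{ij}^\top)/\Lambda$ and $\xi_{ij}=g(w_\Lambda^{(i)},z_{ij})$. A pass of client $i$ maps $w$ to $w_\Lambda^{(i)}+M_i(w-w_\Lambda^{(i)})+\zeta_i$, where

$$M_i=E_{in}\cdots E_{i1},\qquad\zeta_i=-\frac1\Lambda\sum_jE_{in}\cdots E_{i,j+1}\,\xi_{ij}.$$

Since $0\preceq E_{ij}\preceq(1-\frac1{\chi n})I$, we have $\|M_i\|\le e^{-1/\chi}\le1-\frac1{2\chi}$. The averaged map $\mathcal T$ is thus a contraction. Call its fixed point $\hat w$.

Each $\xi_{ij}$ is centered and independent of later samples. So the terms of $\zeta_i$ are centered and pairwise orthogonal in expectation. Lemma 1 gives $\mathbb E\|\zeta_i\|^2\le6n\rho^2/\Lambda^2=6s^2/\chi^2$.

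**Bias.** Let $A_i=I-\mathbb EM_i=I-(I-H_i/\Lambda)^n$. Then $\frac1{2\chi}I\preceq A_i\preceq I$ and $A_i\preceq nH_i/\Lambda$. Let $w^\circ$ minimize

$$f(w)=\frac1m\sum_i(w-w_\Lambda^{(i)})^\top A_i(w-w_\Lambda^{(i)}).$$

By Lemma 1, $f(\bar w)\le2R^2+2n\varepsilon_\Lambda/\Lambda\le6R^2$. Since $f(\bar w)\ge f(w^\circ)+\|\bar w-w^\circ\|^2/(2\chi)$, we obtain

$$f(w^\circ)\le6R^2,\qquad\|w^\circ-\bar w\|^2\le12\chi R^2 .$$

**Variance.** The vector

$$\mathcal Tw^\circ-w^\circ=\frac1m\sum_i\big[\zeta_i-(I-M_i)(w^\circ-w_\Lambda^{(i)})\big]$$

has independent summands, and its mean is zero because $\nabla f(w^\circ)=0$. As $\|M_i\|\le1$, every $u$ satisfies $\|(I-M_i)u\|^2\le2u^\top(I-M_i)u$. Therefore

$$\mathbb E\|\mathcal Tw^\circ-w^\circ\|^2\le\frac1m\Big(\frac{12s^2}{\chi^2}+4f(w^\circ)\Big)\le\frac{36v}{\chi^2}.$$

By contraction, $\|\hat w-w^\circ\|\le2\chi\|\mathcal Tw^\circ-w^\circ\|$. Combining the bounds gives

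$$\mathbb E\|\hat w-w_\star^{(i)}\|^2\le3(144v+12\chi R^2+R^2)\le432v+39\chi R^2 .$$

**Rounds.** The starting point has risk at most $s^2$ for client 1, and $\chi R^2\le s^2$. So its mean squared distance to $\hat w$ is at most a universal multiple of $s^2$. Each round multiplies the squared distance by at most $e^{-1/\chi}$. After $\lceil\chi\log m\rceil$ rounds, the mean squared distance is at most a universal multiple of $v$. The theorem follows because $\chi R^2=\min\{R^2+\kappa R^2/n,\ sR\}$. ∎
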